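# The Confidence Exponent in One-Sided KL-Robust PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Kullback–Leibler ball of radius $\rho$, robust PAC learning needs about $e^{\rho/\epsilon}$ samples. This rate is the same for realizable and agnostic data, and the failure probability $\delta$ enters only through $\log(1/\delta)$. We determine how far the rate improves when only the negative examples may be reweighted.

Fix $\rho>0$, $\delta\in(0,1)$, and a VC class with at least two members, no finitely many of which cover the domain. For thresholds, the realizable complexity becomes polynomial. The agnostic complexity, up to factors polynomial in $1/\epsilon$, is

$$e^{(1-\delta)\rho/\epsilon}.$$

Thus halving the failure probability costs a factor exponential in $1/\epsilon$, even for randomized improper learners.

For every such class, we show that the coefficient of $\rho/\epsilon$ in the agnostic exponent tends to $1-1/N$ as $\delta\downarrow0$. Here $N\in\{2,3,\dots,\infty\}$ is a new parameter that counts directed paths in eluder sequences. When $N$ is finite, this coefficient is exact for all $\delta<1/N$. We also show that the threshold rate governs posted pricing under the unrestricted KL ball.

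## 1 Introduction

A distributionally robust learner is evaluated on the worst distribution in a divergence ball around the one that generated its data (Hu et al., 2018; Duchi and Namkoong, 2021). For zero-one loss and Cressie–Read balls of order above one, the sample complexity is polynomial (Aigner-Horev et al., 2026). For KL balls, Dewasurendra (2026) proved that it is

$$\Theta_\rho\left(\frac{e^{\rho/\epsilon}}{\epsilon}\big(d+\log(1/\delta)\big)\right) \tag{1}$$

for every class of VC dimension $d$ with at least three members, in both the realizable and the agnostic case. The exponent does not depend on the class, the noise, or the confidence. That paper attributes the exponential cost to the freedom to reweight the whole joint distribution, and leaves structured shifts aside.

We study the restriction in which only one label can shift. In spam filtering, for example, the senders of unwanted messages adapt and legitimate senders do not (Dalvi et al., 2004). Class-conditional KL balls are also standard in robust testing, where the nominal distributions are known (Levy, 2009).

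The restriction appears to remove the exponential cost. For many classes, the closure algorithm learns realizable data with no false positives (Natarajan, 1987; Helmbold et al., 1990), and reweighting cannot inflate a null event. Related agnostic problems, such as reliable learning and Neyman–Pearson classification, have polynomial sample complexity (Kalai et al., 2012; Kalan and Kpotufe, 2024). However, when both class distributions are unknown, those models tolerate a small excess of false positives. A KL ball amplifies exactly this excess. Y. Li (2026) bounds the cost of estimating such amplified risks, but a lower bound for estimation need not apply to learning, as the closure algorithm shows.

**Contributions.** We show that most of the improvement disappears in the agnostic case, and we quantify what remains. The classification results assume that no finitely many hypotheses cover the domain. The class, $\rho$, and $\delta$ are fixed as $\epsilon\downarrow0$.

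First, the agnostic complexity of thresholds is $e^{(1-\delta)\rho/\epsilon}$ up to polynomial factors. In ordinary PAC learning, repetition and validation make confidence cheap (Haussler et al., 1991). Here no method does. For orthants in $\mathbb R^s$ with $s\ge2$, the fraction of the exponent that can be saved is only $s^{-1/\delta+O(1)}$.

Second, we find the high-confidence exponent of every class. Its coefficient is $1-1/N$ for a combinatorial parameter $N$. Hence the possible values are $1/2,2/3,3/4,\dots$ and $1$. Singletons have coefficient $2/3$, and lines in the plane have coefficient $6/7$.

Third, the dependence on $\delta$ is not special to the restricted ball. Posted pricing under the full KL ball has the same rate as thresholds. So the logarithmic price of confidence in (1) does not extend from zero-one loss to all bounded losses.

*Table 1: The coefficient $\kappa$ in a sample complexity $e^{\kappa\rho/\epsilon}$, up to polynomial factors. The star number $s$ and path number $N$ are defined in Section 2.*

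| Shift and class | Realizable | Agnostic |
|---|---|---|
| Full ball, from (1) | $1$ | $1$ |
| One-sided, $N<\infty$, $\delta<1/N$ | $0$ | $1-1/N$ |
| One-sided, $N=\infty$, $s=1$ | $0$ | $1-\delta$ |
| One-sided, $N=\infty$, $2\le s<\infty$ | $0$ | between $1-\delta$ and $1-\frac14s^{-1/\delta}$ |
| One-sided, $s=\infty$ | $1$ | $1$ |

## 2 Problem Setup

We identify a classifier with the set $G\subseteq\mathcal X$ on which it predicts $+1$. For a distribution $P$ on $\mathcal X\times\{-1,1\}$, put

$$\mu(A)=P(X\in A,Y=1),\qquad \nu(A)=P(X\in A,Y=-1),\qquad \pi=\nu(\mathcal X).$$

The one-sided uncertainty set is

$$\mathcal U^-_\rho(P)=\{Q\ll P: D_{\rm KL}(Q\|P)\le\rho,\ Q=P\text{ on }\mathcal X\times\{1\}\}.$$

The robust risk $R(G)$ is the supremum of the zero-one error of $G$ over this set.

Let $M^{\rm agn}(\epsilon,\delta)$ be the least sample size at which some learner, for every $P$, returns $G$ with

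$$R(G)-\inf_{h\in\mathcal H}R(h)\le\epsilon$$

with probability at least $1-\delta$. Define $M^{\rm real}$ in the same way, over distributions on which some $h\in\mathcal H$ has zero error. Learners may be randomized and improper. The output is a deterministic classifier, as in (1).

**Standing assumptions.** The class $\mathcal H$ has finite VC dimension and at least two members, and no finitely many members cover $\mathcal X$. The last condition holds for thresholds, orthants, and any family of bounded subsets of Euclidean space. It can always be enforced by adding one point that every hypothesis rejects. We assume that points and intersections of hypotheses are measurable, along with the usual measurability conditions of VC theory.

Asymptotic statements are for $\epsilon\downarrow0$ with $\mathcal H$, $\rho>0$, and $\delta\in(0,1)$ fixed. Constants may depend on these three, but never on $P$. A tilde hides factors polynomial in $1/\epsilon$.

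**Two parameters.** An *eluder sequence* is a list $(x_1,h_1),\dots,(x_k,h_k)$ in $\mathcal X\times\mathcal H$ such that

$$x_j\notin h_j,\qquad x_j\in h_i\quad\text{for all }i<j.$$

Its graph has vertices $1,\dots,k$ and an edge $i\to j$ whenever $i<j$ and $x_i\in h_j$. The sequence is a *star* if all these edges are present, and a *chain* if none is. The *star number* $s$ is the supremum of the lengths of stars. These are one-sided forms of known notions (Russo and Van Roy, 2013; G. Li et al., 2022; Hanneke, 2024). Note that $s=1$ exactly when $\mathcal H$ is nested, that is, totally ordered by inclusion.

The *path number* $N$ is the supremum, over eluder sequences, of the number of directed paths in the graph. A single vertex counts as a path. If $Z_j$ is the number of paths ending at $j$, then

$$Z_j=1+\sum_{i<j}Z_i\,\mathbf 1\{x_i\in h_j\}. \tag{2}$$

A sequence of length $k$ has between $k$ and $2^k-1$ paths. Chains attain the first value and stars attain the second. In particular, $N<\infty$ implies $s<\infty$. Any two hypotheses with $h_1\not\subseteq h_2$ give a sequence of length two, so $N\ge2$.

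## 3 One-Sided Inflation and Realizable Complexity

For $0\le p\le\pi$ and $q>0$, define

$$\Phi_\pi(p)=\max\Big\{u\in[0,\pi]: u\log\frac up+(\pi-u)\log\frac{\pi-u}{\pi-p}\le\rho\Big\},\qquad b(q)=qe^{-\rho/q}.$$

**Lemma 1 (One-sided inflation).** *The robust risk is*

$$R(G)=\mu(\mathcal X\setminus G)+\Phi_\pi(\nu(G)). \tag{3}$$

*Moreover:*

*(a) $\Phi_\pi$ is concave and nondecreasing, and $\Phi_\pi(0)=0$.*

*(b) If $c\ge1$, $p'\le cp$, and $\pi'\le c\pi$, then $\Phi_{\pi'}(p')\le c\,\Phi_\pi(p)$.*

*(c) If $p\le b(q)/e$, then $\Phi_\pi(p)\le\min\{q,\pi\}$. If $p\ge b(q)$, then $\Phi_\pi(p)\ge\min\{q,\pi\}$.*

The risk is no longer a function of the total error probability, so the scalar reduction behind (1) is unavailable. False negatives are charged at face value. Negative mass near $1/n$, which a sample of size $n$ can miss, is charged about $\rho/\log n$.

**Theorem 2 (Realizable dichotomy).** *If $s<\infty$, then*

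$$M^{\rm real}=O\left(\frac{s\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right).$$

*If $s=\infty$, then $M^{\rm real}$ and $M^{\rm agn}$ are both $\tilde\Theta(e^{\rho/\epsilon})$.*

The first half is the classical guarantee for the closure algorithm. It provides the baseline for the agnostic results below.

## 4 The Confidence Exponent

**Theorem 3 (Confidence in the exponent).** *Let $\delta\in(0,1)$. If $N=\infty$, then $M^{\rm agn}=\tilde\Omega(e^{(1-\delta)\rho/\epsilon})$. For every infinite nested class, including the thresholds $\{(c,\infty):c\in\mathbb R\}$,*

$$M^{\rm agn}(\epsilon,\delta)=\tilde\Theta\big(e^{(1-\delta)\rho/\epsilon}\big). \tag{4}$$

The proof is organized around a game on a circle. Let $\gamma\approx\rho/\log n$ be the charge for unseen negative mass. The learner retreats from the empirical threshold and gives up positive mass $t$. Nature hides negative mass so that escaping it requires a retreat of $t^*$, and the comparator retreats exactly that far. If $t\ge t^*$, the learner's excess is $t-t^*$. Otherwise it is $t-t^*+\gamma$.

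For $t,t^*\in[0,\gamma)$, the excess is therefore $(t-t^*)\bmod\gamma$. Either player can make this quantity uniform on $[0,\gamma)$. Its $(1-\delta)$-quantile is then $(1-\delta)\gamma$, which leads to (4). Appendix E gives the proof for arbitrary distributions and improper learners.

When there are several directions of retreat, the learner pays for all of them and the comparator may pay for only one. This shrinks the saving from $\delta$ to a quantity exponentially small in $1/\delta$.

**Theorem 4 (Finite star number).** *Let $\delta\in(0,1)$. If $2\le s<\infty$, then*

$$M^{\rm agn}=\tilde O\Big(\exp\Big\{\big(1-\tfrac14s^{-1/\delta}\big)\frac\rho\epsilon\Big\}\Big).$$

*For $s\ge2$, the orthants $\prod_{a=1}^s(c_a,\infty)$, $c\in\mathbb R^s$, have star number $s$ and satisfy*

$$M^{\rm agn}=\tilde\Omega\Big(\exp\Big\{\big(1-3s^{1-1/\delta}\big)\frac\rho\epsilon\Big\}\Big).$$

Thus every class with $s<\infty$ and $N=\infty$ has a coefficient below one at each fixed confidence, and this coefficient tends to one as $\delta\downarrow0$. None of these classes admits confidence amplification at a cost factor polynomial in $1/\epsilon$.

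## 5 The Path Number

The remaining classes keep a fixed part of their saving at every confidence.

**Theorem 5 (Exact exponent).** *If $N<\infty$ and $\delta<1/N$, then*

$$M^{\rm agn}(\epsilon,\delta)=\tilde\Theta\big(e^{(1-1/N)\rho/\epsilon}\big).$$

*For every class and every $\delta<1/2$, we have $M^{\rm agn}=\tilde\Omega(e^{\rho/(2\epsilon)})$.*

To see why paths appear, put $\Delta=\gamma-\epsilon$. Consider a hypothesis with no observed false positives. To compete with it, the output should either lie inside it or beat its false-negative mass by $\Delta$. Intersecting with that hypothesis raises the output's false-negative mass, which may force a further intersection. In units of $\Delta$, the worst successive losses satisfy (2). The total loss relative to the first hypothesis is then $(N-1)\Delta$. Setting this equal to $\epsilon$ gives $\epsilon/\gamma=1-1/N$.

Every integer $N\ge2$ occurs, since a nested class of $N$ sets has only chains. For sets of at most $d$ points in an infinite domain, eluder sequences have length at most $d+1$ and a star attains this length. Hence $N=2^{d+1}-1$. For lines in the plane, the length is at most three and a triangle gives a star, so $N=7$.

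Theorems 2–5 combine into one formula, with $1/\infty=0$.

**Corollary 6.** *Under the standing assumptions,*

$$\lim_{\delta\downarrow0}\liminf_{\epsilon\downarrow0}\frac\epsilon\rho\log M^{\rm agn}(\epsilon,\delta)=\lim_{\delta\downarrow0}\limsup_{\epsilon\downarrow0}\frac\epsilon\rho\log M^{\rm agn}(\epsilon,\delta)=1-\frac1N.$$

## 6 Pricing under the Full KL Ball

A seller observes independent valuations from an unknown distribution $P$ on $[0,1]$ and posts one price $a\in[0,1]$. The robust revenue of this price is

$$\inf_{Q:\,D_{\rm KL}(Q\|P)\le\rho}a\,Q(V\ge a).$$

**Theorem 7 (Robust pricing).** *Fix $\rho>0$ and $\delta\in(0,1)$. The minimax number of samples needed to find, with probability at least $1-\delta$, a price whose robust revenue is within $\epsilon$ of optimal is $\tilde\Theta(e^{(1-\delta)\rho/\epsilon})$.*

A discount is charged at face value, while the loss of a rare buyer is inflated. The same circle game results, with no restriction on the shift.

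## 7 Discussion and Limitations

Restricting the shift to one label removes the exponential cost of (1) for realizable data whenever $s<\infty$. In the agnostic case with $\delta<1/2$, it removes at most half of the exponent. For classes with long chains, the saving vanishes as $\delta\downarrow0$. The hard comparators have robust risk $O(\epsilon)$, so a small departure from realizability is enough to restore the exponential cost.

We have not optimized the polynomial factors, and our bounds are not uniform in the class or in $\delta$. We do not give the exact exponent at every $\delta$ for every class. The learners need not be computationally efficient. The covering assumption supplies a point that carries most of the negative mass in the lower bounds, and we make no claim without it. Finally, classifiers that randomize at test time define a different risk and are not covered.

## A One-Sided Inflation

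Let $Q_\rho(p)=\max\{q:\mathrm{kl}(q\|p)\le\rho\}$, where $\mathrm{kl}$ is the binary relative entropy. We use two facts from Dewasurendra (2026, Proposition 1 and Lemma 2), valid for every $\rho>0$.

- The largest probability of an event of nominal probability $p$ in the KL ball is $Q_\rho(p)$. This function is nondecreasing and vanishes at zero.
- For $q\in(0,1)$, there is $p\in[e^{-1}qe^{-\rho/q},\,qe^{-\rho/q}]$ with $Q_\rho(p)=q$.

*Proof of Lemma 1.* The case $\pi=0$ is trivial. Otherwise, for $Q\in\mathcal U_\rho^-(P)$, the divergence $D_{\rm KL}(Q\|P)$ is $\pi$ times the divergence between the conditional laws given $Y=-1$. Since

$$\Phi_\pi(p)=\pi\,Q_{\rho/\pi}(p/\pi), \tag{5}$$

the first fact gives (3), monotonicity, and $\Phi_\pi(0)=0$. Relative entropy is jointly convex, so the feasible pairs $(p,u)$ in the definition of $\Phi_\pi$ form a convex set. This gives concavity.

For fixed $u$ and $p$, the derivative of the constraint function with respect to $\pi$ is $\log y+1-y\le0$, where $y=(\pi-u)/(\pi-p)$. So $\Phi_\pi(p)$ is nondecreasing in $\pi$. The definition and (5) make sense for all $\pi>0$, and

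$$\Phi_{\pi'}(p')\le\Phi_{c\pi}(cp)=c\pi\,Q_{\rho/(c\pi)}(p/\pi)\le c\,\Phi_\pi(p).$$

This proves (b).

For $q<\pi$, part (c) is the second fact at radius $\rho/\pi$ and level $q/\pi$. For $q\ge\pi$, the upper bound is trivial. The lower bound follows by using levels $q'\uparrow\pi$, since $b$ is increasing. □

## B Hidden Negative Mass

The agnostic lower bounds use a multi-hypothesis form of the usual rare-atom argument.

**Lemma 8 (Hiding).** *Let $\mu$ be a measure on a finite set $F\subseteq\mathcal X$. Suppose that $\mu(F)\le1/4$, $0<\gamma\le1/2$, and $|F|b(\gamma)\le1/4$. For $G\subseteq F$ and $h\in\mathcal H$, put*

$$L(G,h)=\mu(F\setminus G)-\mu(F\setminus h)+\gamma\,\mathbf 1\{G\not\subseteq h\}.$$

*Let $H$ be a random hypothesis with finitely many values. If $\Pr(L(G,H)>\epsilon)\ge\delta+\theta$ for every $G\subseteq F$, where $\theta>0$, then*

$$M^{\rm agn}(\epsilon,\delta)\ge\theta e^{\rho/\gamma}/|F|.$$

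*Proof.* Choose a point $z$ outside every value of $H$. Let $P_0$ have positive part $\mu$ and put its remaining mass on $(z,-1)$. For each value $h$, obtain $P_h$ by moving mass $b(\gamma)$ from $(z,-1)$ to $(x,-1)$ for each $x\in F\setminus h$.

Under $P_h$, we have $\nu(h)=0$ and $\pi>\gamma$, and each point of $F\setminus h$ has negative mass at least $b(\gamma)$. By Lemma 1, any classifier $G$ has excess risk at least $L(G\cap F,h)$.

Run a learner on $n$ samples from $P_0$, independently of $H$. Its output satisfies $L(G\cap F,H)>\epsilon$ with probability at least $\delta+\theta$. The same then holds for some fixed value $h$. The total variation distance between $P_0^n$ and $P_h^n$ is at most $n|F|b(\gamma)$. A learner that succeeds under $P_h$ must therefore have $n|F|b(\gamma)\ge\theta$. Finally, $b(\gamma)\le e^{-\rho/\gamma}$. □

In each application, $\mu(F)$ and $\gamma$ are $O(\epsilon)$ and $|F|=O(1/\epsilon)$. The size conditions then hold for small $\epsilon$.

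## C What the Sample Determines

All agnostic upper bounds use the following setup. Fix an integer $K\ge1$. Let $\gamma\ge\epsilon$ satisfy $\epsilon/\gamma=\kappa+O(\epsilon)$ for a constant $\kappa\in(0,1]$. Set

$$\tau=\frac{b(\gamma)}{e(2K+1)},\qquad n=\lceil\epsilon^{-6}/\tau\rceil=\tilde O(e^{\kappa\rho/\epsilon}).$$

Write $x\preceq y$ for $x\le y+O(\epsilon^2)$. Hats denote empirical quantities on $n$ samples, and

$$w(G)=\hat\mu(\mathcal X\setminus G)$$

is the empirical false-negative mass.

Call $h\in\mathcal H$ *light* if $\hat\nu(h)\le\tau$, and *heavy* otherwise. Let $g$ minimize $w$ among light hypotheses, and put $w_0=w(g)$. Let $f$ minimize the plug-in risk $w(h)+\Phi_{\hat\pi}(\hat\nu(h))$ among heavy hypotheses, and let $r$ be the minimum. Both objectives take finitely many values. A minimum over an empty set is $\infty$.

Let $\mathcal C$ consist of all unions of at most $K+1$ hypotheses and, if $s<\infty$, all intersections of hypotheses. The intersections have VC dimension at most $s$. Indeed, if they shatter $F$, then each $F\setminus\{x\}$ is the trace of a single hypothesis, and these hypotheses form a star. Hence $\mathcal C$ has finite VC dimension.

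**Lemma 9 (Sample estimates).** *For small $\epsilon$, with probability at least $1-\epsilon^2$, the following hold for all $h\in\mathcal H$, all $G\in\mathcal C$, and all unions $U$ of at most $K$ light hypotheses.*

*(i) $w(h)\preceq R(h)$. If $h$ is heavy, then $R(f)\preceq r\preceq R(h)$.*

*(ii) If $G\subseteq U$, then $R(G)\preceq w(G)+\gamma$.*

*(iii) If $G\subseteq h$, then $R(G)-R(h)\preceq w(G)-w(h)$.*

*(iv) If $f$ exists, then $R(f\cup U)\preceq r-\hat\mu(U\setminus f)$.*

*Proof.* We use the relative VC inequality (Boucheron et al., 2005). For a class of events of VC dimension at most $d$, where $d\ge1$, with probability at least $1-\eta$ every event $A$ in the class satisfies

$$|\hat P(A)-P(A)|\le C\big(\sqrt{P(A)\zeta}+\zeta\big),\qquad \zeta=\frac{d\log(2n)+\log(8/\eta)}{n},$$

where $C$ is universal. Take $\eta=\epsilon^2/2$. Since $\log n=O(1/\epsilon)$, we have $\zeta=O(\epsilon^5\tau)$. Two applications give

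$$|w(G)-\mu(\mathcal X\setminus G)|\le\epsilon^2\quad(G\in\mathcal C),$$

$$|\hat\nu(h)-\nu(h)|\le\epsilon^2\max\{\nu(h),\tau\}\quad(h\in\mathcal H\cup\{\mathcal X\}).$$

So light hypotheses have $\nu(h)\le2\tau$, and heavy ones have $\nu(h)\ge\tau/2$.

If $h$ is heavy, then $\hat\nu(h)/\nu(h)$ and $\hat\pi/\pi$ lie within $2\epsilon^2$ of one. By Lemma 1(b), the plug-in risk of $h$ is within $O(\epsilon^2)$ of $R(h)$. With (3), this proves (i). Part (ii) follows from $\nu(U)\le2K\tau\le b(\gamma)/e$ and Lemma 1(c). Part (iii) follows from monotonicity of $\Phi_\pi$.

For (iv), put $u=\nu(U\setminus f)\le2K\tau$. Define $\gamma'$ by $\rho/\gamma'=\rho/\gamma+\log(2e(2K+1))$. Then $b(\gamma')\le\tau/2$ and $\gamma-\gamma'=O(\epsilon^2)$. Concavity and Lemma 1(c) give

$$\begin{aligned}\Phi_\pi(\nu(f)+u)-\Phi_\pi(\nu(f))&\le\Phi_\pi(\tau/2+u)-\Phi_\pi(\tau/2)\\&\le\min\{\gamma,\pi\}-\min\{\gamma',\pi\}=O(\epsilon^2).\end{aligned}$$

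Passing from $f$ to $f\cup U$ lowers the false-negative mass by $\mu(U\setminus f)$, which is within $2\epsilon^2$ of $\hat\mu(U\setminus f)$. Now apply (i). □

Fix, before sampling, $h^*\in\mathcal H$ whose risk is within $\epsilon^2$ of the infimum. Call an output $G$ *successful* if $R(G)\preceq R(h^*)+\epsilon$. To prove $M^{\rm agn}=\tilde O(e^{\kappa\rho/\epsilon})$, it suffices to be successful with probability $1-\delta$. Running the learner at accuracy $\epsilon-C'\epsilon^2$, for a large constant $C'$, then absorbs the error term and changes $n$ by a constant factor.

We work on the event of Lemma 9. By part (i),

$$R(G)\preceq\min\{w_0,r\}+\epsilon\quad\Longrightarrow\quad G\text{ is successful}. \tag{6}$$

If no hypothesis is light, each of our learners outputs $f$, which is successful by (6). We assume from now on that $g$ exists.

## D The Realizable Dichotomy

*Proof of Theorem 2.* Suppose that $s<\infty$. Output the intersection $G$ of all hypotheses that contain the positive sample. It lies inside the target, so it is consistent and $\nu(G)=0$. Its robust risk therefore equals its ordinary error. The intersections have VC dimension at most $s$, and the stated sample size is the bound for consistent learners of Blumer et al. (1989).

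Suppose that $s=\infty$. For the agnostic upper bound, take $K=1$ and $\gamma=\epsilon$. Output $f$ if $r\le w_0$, and $g$ otherwise. Lemma 9(i), (ii), and (6) show success.

For the realizable lower bound, take a star $(x_i,h_i)_{i\le m}$ and a point $z$ outside all the $h_i$. Put $p=b(\epsilon+\epsilon^2)$. Let $P_0$ put mass $1/(2m)$ on each $(x_j,1)$ and mass $1/2$ on $(z,-1)$. Let $P_i$ put mass $1/(2m)$ on each $(x_j,1)$ with $j\ne i$, mass $p$ on $(x_i,-1)$, and the rest on $(z,-1)$. Then $h_i$ has zero error under $P_i$.

A classifier with robust risk at most $\epsilon$ under $P_i$ must omit $x_i$, and it can omit at most $2\epsilon m$ of the other $x_j$. Any fixed classifier therefore meets this requirement for at most $2\epsilon m+1$ indices $i$. Comparing each $P_i^n$ with $P_0^n$ and averaging over $i$ gives

$$1-\delta\le2\epsilon+\frac1m+n\Big(p+\frac1{2m}\Big).$$

Letting $m\to\infty$ yields $n\ge(1-\delta-2\epsilon)/p=\tilde\Omega(e^{\rho/\epsilon})$. Since $M^{\rm real}\le M^{\rm agn}$, both rates follow. □

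## E The Circle Game

*Proof of Theorem 3, lower bound.* By Theorem 2, we may assume that $s<\infty$. Since $N=\infty$, there are arbitrarily long eluder sequences. By Ramsey's theorem, a sufficiently long one contains a star of length $s+1$ or a chain of any prescribed length. This step follows G. Li et al. (2022). The first alternative is impossible, so there is a chain $(x_j,h_j)_{j\le m}$ with $m=\lceil1/\epsilon\rceil$. In a chain, $x_i\in h_j$ exactly when $i>j$.

Put $\gamma=\epsilon/(1-\delta-2\epsilon)$ and $u=\gamma/m$. Give each point of $F=\{x_1,\dots,x_m\}$ positive mass $u$. For $G\subseteq F$, let $i\in\{0,\dots,m\}$ be the length of the longest initial segment of the chain that $G$ omits. Then $\mu(F\setminus G)\ge iu$, and $G\not\subseteq h_j$ exactly when $j>i$. Therefore

$$L(G,h_j)\ge u\big(i-j+m\mathbf 1\{j>i\}\big)=u\cdot\big((i-j)\bmod m\big). \tag{7}$$

For uniform $j\in\{1,\dots,m\}$, the right side is uniform on $\{0,u,\dots,(m-1)u\}$. It exceeds $\epsilon$ with probability at least $1-\epsilon/\gamma-1/m\ge\delta+\epsilon$. Lemma 8 gives

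$$M^{\rm agn}\ge\epsilon e^{\rho/\gamma}/m=\tilde\Omega(e^{(1-\delta)\rho/\epsilon}).\qquad\square$$

*Proof of Theorem 3, upper bound.* An infinite nested class has $N=\infty$, so the lower bound applies to it. For the upper bound, take $K=1$ and $\gamma=\epsilon/(1-\delta+\epsilon^2)$. We use a random cutoff, a device familiar from replicable learning (Impagliazzo et al., 2022). Draw $t$ uniformly from $[0,\gamma)$. Output $f$ if $r\le w_0+t$. Otherwise output

$$G_t=\bigcap\{h\text{ light}:w(h)\le w_0+t\}.$$

We have $G_t\subseteq g$. The hypotheses are nested and have finitely many traces on the sample, so $w(G_t)\le w_0+t$. In either case the output has risk $\preceq w_0+t+\gamma$.

Condition on the sample. Put $t^*=w(h^*)-w_0$ if $h^*$ is light, and $t^*=r-w_0$ if it is heavy. Lemma 9(i) gives $w_0+t^*\preceq R(h^*)$. There are three cases.

- If $t<t^*$, the excess over $h^*$ is $\preceq t-t^*+\gamma\le(t-t^*)\bmod\gamma$.
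- If $t\ge t^*$ and $h^*$ is heavy, the output is $f$ and the excess is $\preceq0$.
- If $t\ge t^*$ and $h^*$ is light, then $0\le t-t^*<\gamma$. If the output is $f$, its risk is $\preceq w_0+t$. Otherwise the output is $G_t\subseteq h^*$, and Lemma 9(iii) applies. Either way the excess is $\preceq t-t^*$.

So the excess is always $\preceq(t-t^*)\bmod\gamma$, which is uniform on $[0,\gamma)$. The total failure probability is at most $1-\epsilon/\gamma+\epsilon^2=\delta$. □

## F Finite Star Number

*Proof of Theorem 4, upper bound.* Take $K=2$, and define $\Delta$ and $\gamma$ by

$$\gamma=\epsilon+\Delta=4s^{1/\delta}\Delta.$$

Thus $\epsilon/\gamma=1-\frac14s^{-1/\delta}$.

If $r\le w_0+\epsilon$, output $f$. Otherwise, if some light $h$ has $\hat\mu(h\setminus g)\ge\Delta$, output $g\cup h$. By Lemma 9(ii), its risk is $\preceq w_0-\Delta+\gamma=w_0+\epsilon$. Both outputs are successful by (6).

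In the remaining case, define

$$G_0=g,\qquad G_{j+1}=\bigcap\{h\text{ light}:w(h)<w(G_j)+\Delta\}.$$

By induction, these sets decrease. Output $G_j$ for a uniformly random $j\in\{0,\dots,\lfloor1/\delta\rfloor\}$.

Put $v_j=w(G_j)-w_0=\hat\mu(g\setminus G_j)$. Each $h$ in the family defining $G_{j+1}$ satisfies

$$\hat\mu(g\setminus h)=w(h)-w_0+\hat\mu(h\setminus g)<v_j+2\Delta.$$

Choose a minimal subfamily whose complements cover the positive sample points in $g\setminus G_{j+1}$. Each member rejects a point that all the other members accept. The subfamily therefore forms a star and has at most $s$ members. Hence $v_{j+1}\le s(v_j+2\Delta)$. Since $v_0=0$ and $s\ge2$, for $j\le1/\delta$ we obtain

$$v_j\le2\Delta(s+\dots+s^j)\le4\Delta(s^j-1)\le\gamma-4\Delta\le\epsilon-\Delta.$$

If $h^*$ is heavy, every index is successful, because

$$R(G_j)\preceq w_0+v_j+\gamma\le w_0+2\epsilon<r+\epsilon.$$

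Suppose that $h^*$ is light. If $G_j\subseteq h^*$, Lemma 9(iii) gives excess $\preceq v_j\le\epsilon$. If $w(h^*)\ge w(G_j)+\Delta$, parts (i) and (ii) give excess $\preceq\gamma-\Delta=\epsilon$. If neither condition holds, then $G_{j+1}\subseteq h^*$, so the first condition holds at all later indices. At most one index is therefore unsuccessful. The failure probability is at most $1/(\lfloor1/\delta\rfloor+1)+\epsilon^2$, which is below $\delta$ for small $\epsilon$. □

*Proof of Theorem 4, lower bound.* Put $B=s^{1/\delta-1}$ and $m=\lceil B\rceil$. Let $F$ consist of the points

$$x_{a,j}=(j-m-1)e_a,\qquad 1\le a\le s,\quad 1\le j\le m,$$

where $e_a$ is the $a$-th coordinate vector. Let $h_{a,j}$ be the orthant with $c_a=j-m-1$ and all other corner coordinates equal to $-m-1$. Within $F$, it rejects exactly $x_{a,1},\dots,x_{a,j}$.

The pairs $(x_{a,1},h_{a,1})$ form a star of length $s$. Conversely, each point of any star of orthants is the unique minimizer of some coordinate among the star's points. So the star number is $s$.

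The bound is trivial if $B\le3$. Otherwise, put $\Delta=\epsilon/(B-3)$ and $\gamma=\epsilon+2\Delta$, and give each point of $F$ positive mass $\Delta$. Let $c=1/(s-1)$. Choose $a$ uniformly, and independently choose $t\in(0,B)$ with density proportional to $1/(t+c)$. Set $H=h_{a,\lceil t\rceil}$. The normalizing constant of the density is

$$W=\log(1+(s-1)B)<\log(sB)=\frac{\log s}{\delta}.$$

For $G\subseteq F$, let $i_a$ be the length of the longest initial segment of $x_{a,1},\dots,x_{a,m}$ that $G$ omits. Put $I=\sum_ai_a$. Then

$$L(G,H)\ge\Delta(I-t-1)+\gamma\,\mathbf 1\{t>i_a\}.$$

If $I+1>B$, this exceeds $\epsilon$ whenever $t<1$. That event has probability $(\log s)/W$, since $1+c=sc$. If $I+1\le B$, it exceeds $\epsilon$ whenever $i_a<t<I+1$. By concavity of the logarithm, that event has probability

$$\frac1{sW}\sum_a\log\frac{I+1+c}{i_a+c}\ \ge\ \frac1W\log\frac{I+1+c}{I/s+c}=\frac{\log s}W.$$

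Lemma 8 applies with the constant $\theta=(\log s)/W-\delta>0$. Finally,

$$\frac\epsilon\gamma=\frac{B-3}{B-1}\ge1-\frac3B.\qquad\square$$

## G Counting Paths

*Proof of Theorem 5, lower bounds.* Take an eluder sequence of length $k$ with $N'\ge2$ paths, and suppose that $\delta<1/k$. Put

$$\Delta=\frac{\epsilon+\epsilon^2}{N'-1},\qquad\gamma=N'\Delta,\qquad\mu(\{x_j\})=Z_j\Delta$$

on $F=\{x_1,\dots,x_k\}$. These points are distinct. By (2),

$$\mu(F\setminus h_j)=\Delta\Big(Z_j+\sum_{i<j}Z_i\mathbf 1\{x_i\notin h_j\}\Big)=\Delta\Big(1+\sum_{i<j}Z_i\Big).$$

If $G\subseteq F$ is nonempty, let $x_j$ be its first point. Then $G\not\subseteq h_j$ and $\mu(F\setminus G)\ge\Delta\sum_{i<j}Z_i$. So $L(G,h_j)\ge\gamma-\Delta>\epsilon$. If $G$ is empty, then $L(G,h_1)=(N'-1)\Delta>\epsilon$.

Apply Lemma 8 with $H$ uniform on $h_1,\dots,h_k$ and $\theta=1/k-\delta$. It gives $M^{\rm agn}=\tilde\Omega(e^{(1-1/N')\rho/\epsilon})$. When $N$ is finite, choose $N'=N$ and note that $k\le N$. For the last statement of the theorem, choose $k=2$. □

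In the upper bound, the mass removed by one hypothesis need not sit on a single point, and later hypotheses may split it. The next lemma shows that splitting does not make the total loss larger.

**Lemma 10 (Path bound).** *Suppose that $N<\infty$ and $\Delta>0$. Let $h_1,\dots,h_m\in\mathcal H$, and put $I_0=\mathcal X$ and $I_j=h_1\cap\dots\cap h_j$. Let $\lambda$ be a finite measure such that*

$$\lambda(I_{j-1}\setminus h_j)\le\Delta+\lambda(h_j\setminus I_{j-1})\qquad(1\le j\le m). \tag{8}$$

*If $I_0\supsetneq I_1\supsetneq\dots\supsetneq I_t$, then $\lambda(I_t\setminus I_m)\le(N-t)\Delta$.*

*Proof.* Put $A_j=I_{j-1}\setminus h_j$, and discard the indices for which $A_j$ is empty. Independently for each remaining index, draw $x_j$ from $\lambda$ conditioned on $A_j$. If $\lambda(A_j)=0$, use any fixed point of $A_j$. Every outcome is an eluder sequence, so its path counts satisfy $\sum_jZ_j\le N$.

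The count $Z_i$ depends only on the points before $x_i$, so it is independent of $x_i$. Taking expectations in (2) gives

$$\mathbb EZ_j=1+\sum_{i<j}\mathbb EZ_i\,\Pr(x_i\in h_j).$$

The sets $A_i$ with $i<j$ partition $\mathcal X\setminus I_{j-1}$. Hence (8) reads

$$\lambda(A_j)\le\Delta+\sum_{i<j}\lambda(A_i)\Pr(x_i\in h_j).$$

By induction, $\lambda(A_j)\le\Delta\,\mathbb EZ_j$. The first $t$ indices were kept, and each has $Z_j\ge1$. Therefore

$$\lambda(I_t\setminus I_m)=\sum_{j>t}\lambda(A_j)\le(N-t)\Delta.\qquad\square$$

*Proof of Theorem 5, upper bound.* Take $K=N$, $\Delta=\epsilon/(N-1)$, and $\gamma=\epsilon+\Delta$. Then $\epsilon/\gamma=1-1/N$.

Start with $h_1=I_1=g$. While some light $h$ satisfies

$$I_j\not\subseteq h\qquad\text{and}\qquad w(h)<w(I_j)+\Delta,$$

set $h_{j+1}=h$ and $I_{j+1}=I_j\cap h$. The intersections decrease strictly from $I_0=\mathcal X$, so they yield an eluder sequence. The process therefore stops at some $k\le N$.

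Put $G=I_k$ and $U=h_1\cup\dots\cup h_k$. Put $a=\hat\mu(U\setminus f)$ if $f$ exists, and $a=\infty$ otherwise. The learner uses the first applicable rule.

1. If $f$ exists and $r-a\le w_0+\epsilon$, output $f\cup U$.
2. If $\hat\mu(U\setminus g)\ge\Delta$, output $U$.
3. Output $G$.

Under rule 1, Lemma 9(iv) gives risk $\preceq r-a\le\min\{r,w_0+\epsilon\}$. Under rule 2, we have $r>w_0$, and Lemma 9(ii) gives risk $\preceq w_0-\Delta+\gamma=w_0+\epsilon$. Both outputs are successful by (6).

Suppose that rule 3 is used, and put $v=\hat\mu(g\setminus G)=w(G)-w_0$. We claim that

$$v\le(N-2)\Delta+\min\{a,\Delta\}. \tag{9}$$

Let $\lambda$ be the restriction of $\hat\mu$ to $U$. For $j=1$, condition (8) holds because rule 2 did not apply. For $j\ge2$, it follows from the selection inequality $w(h_j)<w(I_{j-1})+\Delta$, since both sets lie in $U$. Lemma 10 with $t=1$ gives $v\le(N-1)\Delta$. This proves (9) when $a\ge\Delta$.

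If $a<\Delta$, prepend $f$ to the list $h_1,\dots,h_k$. The new first instance of (8) is $a\le\Delta$. In each later instance, $I_{j-1}$ is replaced by $f\cap I_{j-1}$. This can only decrease the left side and increase the right side. We have $f\ne\mathcal X$ by the standing assumptions. We also have $f\not\subseteq g$, because $f$ is heavy and $g$ is light. Lemma 10 with $t=2$ now gives $\hat\mu(f\cap(g\setminus G))\le(N-2)\Delta$. The rest of $g\setminus G$ lies in $U\setminus f$ and has $\hat\mu$-mass at most $a$. This proves (9).

Suppose that $h^*$ is light. The stopping condition gives $G\subseteq h^*$ or $w(h^*)\ge w(G)+\Delta$. In the first case, Lemma 9(iii) gives excess $\preceq v\le\epsilon$. In the second, parts (i) and (ii) give excess $\preceq\gamma-\Delta=\epsilon$.

Suppose that $h^*$ is heavy. Rule 1 did not apply, so $r>w_0+\epsilon+a$. By (9), $v\le\epsilon-\Delta+a$. Hence

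$$R(G)\preceq w_0+v+\gamma\le w_0+2\epsilon+a<r+\epsilon\preceq R(h^*)+\epsilon.$$

The learner is therefore successful on the whole event of Lemma 9, which has probability at least $1-\epsilon^2$. □

## H Robust Pricing

*Proof of Theorem 7.* One minus the robust revenue of $a$ is

$$R(a)=w(a)+a\,\Phi_1(\nu(a)),\qquad w(a)=1-a,\quad\nu(a)=P(V<a).$$

For the upper bound, take $\gamma$, $\tau$, and $n$ as in the upper bound of Theorem 3. Call a price light if $\hat\nu(a)\le\tau$, and heavy otherwise. The light prices form a closed interval $[0,a_0]$. Put $w_0=1-a_0$. Let $f$ be a heavy price whose plug-in risk $r$ is within $\epsilon^2$ of the infimum over heavy prices, with $r=\infty$ if there are none.

The events $\{V<a\}$ form a VC class. The proof of Lemma 9 therefore gives part (i) for prices, and gives $R(a)\le w(a)+\gamma$ for light prices. Part (iii) takes the form

$$R(a')-R(a)\le w(a')-w(a)\qquad(a'\le a),$$

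which holds because $a\,\Phi_1(\nu(a))$ is nondecreasing.

Draw $t$ uniformly from $[0,\gamma)$. Output $f$ if $r\le w_0+t$, and $\max\{a_0-t,0\}$ otherwise. The latter is the smallest light price with $w\le w_0+t$. The three cases in Appendix E now apply with the order on prices in place of inclusion. They give the upper bound.

For the lower bound, put

$$m=\lceil1/\epsilon\rceil,\qquad C=2+\frac2{1-\delta},\qquad\gamma=\frac\epsilon{1-\delta-C\epsilon},\qquad u=\frac\gamma m.$$

Let $P_0$ be the point mass at $1$. For $1\le j\le m$, obtain $P_j$ by moving mass $b(\gamma)$ to $1-ju$. Under $P_j$, the price $1-ju$ has risk $ju$. By Lemma 1(c), any price $1-\sigma$ has risk at least

$$\sigma+(1-\sigma)\gamma\,\mathbf 1\{\sigma<ju\}\ \ge\ \sigma+\gamma\,\mathbf 1\{\sigma<ju\}-\gamma^2.$$

Put $i=\min\{m,\lfloor\sigma/u\rfloor\}$. As in (7), the excess is at least $u\cdot((i-j)\bmod m)-\gamma^2$. For small $\epsilon$ we have $\gamma\le2\epsilon/(1-\delta)$. So the fraction of indices $j$ for which the excess is above $\epsilon$ is at least

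$$1-\frac\epsilon\gamma-\gamma-\frac1m\ge\delta+\epsilon.$$

Each $P_j^n$ is within $nb(\gamma)$ of $P_0^n$ in total variation. Averaging as in Lemma 8 gives $n\ge\epsilon/b(\gamma)=\tilde\Omega(e^{(1-\delta)\rho/\epsilon})$. □
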